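\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cV{{\mathcal V}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\sd{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{Cluster size tails for a class of Gaussian lattice fields:\\
Wulff droplets at high thresholds\\ and a collapse transition under weak correlation}
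\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the tail of the excursion cluster size distribution to second order for a class of stationary Gaussian fields on $\Z^d$, $d\ge2$. The covariance is assumed to decay exponentially, and the spectral density to be positive with a unique nondegenerate maximum at the origin. At every sufficiently high fixed threshold $u$, a typical cluster has $k$ sites with probability $\exp\{-\zeta(u)k-(\sigma(u)+o(1))k^{(d-1)/d}\}$, where $\sigma(u)$ is of order $u^2$. A cluster conditioned to be large then has a deterministic convex shape. Two-sided bounds of the same form hold uniformly in $k$ and in large $u$. In contrast, on a compact interval of thresholds that are subcritical for white noise, sufficiently weakly correlated fields have only an $O(\log^2k)$ correction in the exponent, and their large clusters are tree-like. A field meeting both sets of conditions therefore has a collapse transition inside its subcritical phase. In each regime we deduce an expansion for the size of the largest cluster in a growing window.
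\end{abstract}

\section{Introduction}

Thresholding turns a noisy spatial map into a list of regions, and the size of a region is commonly taken as evidence that it is more than noise. Let $X=\{X_t:t\in\Z^d\}$ be a stationary random field. Its clusters above a threshold $u$ are the connected components of $\{t:X_t>u\}$. Throughout, connectivity refers to one fixed choice of nearest-neighbor or Moore adjacency. The root of a finite cluster is its lexicographically smallest site. With $o$ denoting the origin, put
\[
w_k=w_k(u)=\P(o\text{ is the root of a cluster with $k$ sites}).
\]
After normalization, $(w_k)$ is the size distribution of a typical finite cluster.

Cluster extent inference \cite{Friston} depends on the far tail of this distribution, since the relevant sizes in a large search region are those that occur about once in the whole region. For smooth fields, the limit $u\to\infty$ is now understood to second order \cite{CHS}. On the lattice, Cheng and Ginos \cite{CG} express $w_k$ as a sum over shapes and study two regimes. For fixed large $u$ they bound the tail from above by an exponential. For fixed $k$ they identify $I_k=-\lim_{u\to\infty}u^{-2}\log w_k(u)$ as a minimum of quadratic programs. They point out that the first bound is conservative, and that uniform estimates would be needed to connect the two regimes. The true form of the tail is left open, as is the geometry of the clusters that produce it.

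In independent percolation the cluster size decays exponentially below the critical density \cite{KS,AB,AV}. Above it, large finite clusters have a cost of surface order and take the Wulff shape \cite{ACC,Cerf}. Wulff shapes for phase coexistence in the Ising model are obtained in \cite{DKS,Bodineau}. For Markov fields, ratio limit theorems and Gumbel laws for the largest cluster are given in \cite{HR,HK}. For correlated Gaussian fields, precise results concern the probability of long connections \cite{MS}. A volume term accompanied by a surface term is the form proposed in Fisher's droplet model of condensation \cite{Fisher}. The passage from ramified to compact shapes is called collapse in the physics of lattice animals \cite{HG}. We know of no earlier proof of either phenomenon for Gaussian excursion clusters.

Our starting point is the shape representation of \cite{CG}. We use the following assumptions.

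\begin{assumption}[Short range]\label{as:A}
The field $X$ is centered, stationary and Gaussian on $\Z^d$, $d\ge2$. Its covariance $\Gamma(h)=\Cov(X_o,X_h)$ decays exponentially, and its spectral density $f(\xi)=\sum_h\Gamma(h)e^{ih\cdot\xi}$ is everywhere positive.
\end{assumption}

\begin{assumption}[Spectral peak]\label{as:B}
For some $c>0$, $f(0)-f(\xi)\ge c|\xi|^2$ on $[-\pi,\pi]^d$.
\end{assumption}

Assumption~\ref{as:B} holds if $\Gamma\ge0$ and nearest neighbors have strictly positive correlation. Both assumptions hold for the covariance $e^{-\|h\|_2^2}$ simulated in \cite{CG}. Write $\kappa=f(0)$. We prove four results.

\begin{enumerate}[label=(\roman*)]
\item Under both assumptions there is $u_0$ such that, for all $u\ge u_0$ and all $k\ge1$,
\[
cu^2k^{(d-1)/d}\le-\log w_k(u)-\zeta(u)k\le Cu^2k^{(d-1)/d}.
\]
The rate $\zeta(u)$ equals $u^2/(2\kappa)+\log u$ plus an explicit constant plus $o(1)$ (Theorem~\ref{thm:uniform}). This joins the two regimes of \cite{CG}.
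\item Under both assumptions and for each fixed $u\ge u_0$, the surface term has an exact constant:
\[
\log w_k=-\zeta(u)k-\sigma(u)k^{(d-1)/d}+o(k^{(d-1)/d}).
\]
A cluster conditioned to have $k$ sites fills a deterministic convex body with constant density (Theorem~\ref{thm:wulff}).
\item Fix a compact interval of thresholds that are subcritical for white noise. If $X$ has unit variance and sufficiently weak correlations, then $\log w_k=-\zeta(u)k+O(\log^2k)$ on this interval. With high probability, every division of a large cluster into two connected parts has only $O(\log^2k)$ contacts (Theorem~\ref{thm:moderate}).
\item A field that meets the conditions of both (ii) and (iii) changes from the behavior in (iii) to that in (ii) as $u$ increases within the subcritical phase (Corollary~\ref{cor:transition}). The change is visible in the size of the largest cluster in a window (Corollary~\ref{cor:max}).
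\end{enumerate}

The surface term has a simple origin. Under Assumption~\ref{as:B}, the variance of $\sum_{t\in D}X_t$ falls short of $\kappa|D|$ by an amount proportional to the boundary of $D$. Each boundary site therefore costs order $u^2$, which at high thresholds outweighs the entropy of ramified shapes. The exact constant takes more work, because the effective interaction has infinite range, connectedness is a nonlocal constraint, and a large cluster is full of small holes.

We sum out the holes using a notion of stability modeled on Zahradn\'{\i}k's \cite{Z} and a disagreement argument in the spirit of \cite{vdB}. The surface estimates follow the general plan of the $L^1$ theory of Wulff shapes \cite{Bodineau,Cerf}, with a cutting procedure that preserves connectedness. Result (iii) rests on an inequality of van den Berg--Kesten type \cite{BK} for exponential moments of cluster sizes.

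Section~\ref{sec:surface} rewrites $w_k$ as a surface model. Sections~\ref{sec:high} and~\ref{sec:moderate} treat high and moderate thresholds. Section~\ref{sec:cons} gives consequences and examples, and Section~\ref{sec:disc} lists limitations. The longer proofs are in the Appendix.

\section{The cluster size distribution as a surface model}\label{sec:surface}

\subsection{Shape probabilities}

Distances between sites are measured in the sup norm $|\cdot|$. For $A\subset\Z^d$, let $A^{+r}$ be the set of sites within distance $r$ of $A$. Let $A_{<x}$ be the set of sites of $A$ that precede $x$ lexicographically. The set $A$ is \emph{$R$-connected} if any two of its sites can be joined within $A$ by steps of length at most $R$. Let $\partial A$ be the set of all endpoints of nearest-neighbor edges between $A$ and $A^c$. Put
\[
\chi=(d-1)/d,\qquad\beta=1+u^2.
\]
For finite $A$ and $a>0$ we have the standard bounds
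\begin{equation}\label{eq:iso}
|\partial A|\ge c|A|^\chi,\qquad\sum_{x\in A,\,y\notin A}e^{-a|x-y|}\le C_a|\partial A|.
\end{equation}
Positive constants $c,C$ depend on $d$, $\Gamma$ and the adjacency. They do not depend on $u$ unless we say so. The threshold $u_0$ is increased finitely many times.

For finite $D$, let $\cN(D)$ be the set of sites outside $D$ that are adjacent to $D$, and put
\[
H(D)=-\log\P\bigl(X_t>u\text{ on }D,\ X_t\le u\text{ on }\cN(D)\bigr).
\]
As in \cite{CG}, $w_k=\sum e^{-H(D)}$, summed over connected sets of size $k$ with root $o$. The cluster $C_u(o)$ of the origin has size $k$ with probability $kw_k$, and the peak-based weight of \cite{CG} lies between $w_k$ and $kw_k$. Our expansions of $\log w_k$ as $k\to\infty$ therefore apply to root, site and peak sampling alike.

Let $K$ be a translation invariant function of finite sets with $K(\varnothing)=0$, and write $\Delta_xK(D)=K(D\cup\{x\})-K(D\setminus\{x\})$. Given $m>0$, call $K$ \emph{$b$-local} if $|\Delta_xK|\le b$ and $|\Delta_x\Delta_yK|\le be^{-m|x-y|}$. In that case $\Delta_xK$ extends by continuity to all subsets of $\Z^d$, and
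\begin{equation}\label{eq:local}
|\Delta_xK(D)-\Delta_xK(D')|\le b\sum_{y\in D\sd D'}e^{-m|x-y|}.
\end{equation}
By \eqref{eq:iso}, for finite $D$,
\begin{equation}\label{eq:tele}
K(D)=\sum_{x\in D}\Delta_xK(D_{<x})=|D|\,\Delta_oK(\Z^d_{<o})+O(b|\partial D|).
\end{equation}

\begin{proposition}[Locality and surface cost]\label{prop:H}
Under Assumption~\ref{as:A} there is $m>0$ such that $H$ is $C\beta$-local for every $u$. If Assumption~\ref{as:B} also holds and $u\ge u_0$, there is a number $\zeta_0(u)$ such that
\begin{equation}\label{eq:peierls}
c\beta|\partial D|\le H(D)-\zeta_0(u)|D|\le C\beta|\partial D|
\end{equation}
for all finite $D$. As $u\to\infty$,
\begin{equation}\label{eq:zeta}
\zeta_0(u)=\frac{u^2}{2\kappa}+\log\frac{\sqrt{2\pi}\,u}{\kappa}+\frac1{2(2\pi)^d}\int_{[-\pi,\pi]^d}\log f(\xi)\,d\xi+o(1).
\end{equation}
\end{proposition}

\subsection{The exponential rate}

\begin{proposition}[Concatenation]\label{prop:glue}
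Suppose Assumption~\ref{as:A} holds. Let $u\in\R$, $\bar\zeta\ge0$ and $a_k=w_ke^{\bar\zeta k}$. Put $r(k)=\lceil(2/m)\log2k\rceil$.
\begin{enumerate}[label=(\alph*)]
\item If $k_1,\dots,k_l\le k$ and $n\ge\sum_i(k_i+r(k))$, then $a_n\ge e^{-C\beta(n-\sum_ik_i)}\prod_ia_{k_i}$.
\item The limit $\zeta(u)=-\lim k^{-1}\log w_k$ exists in $[0,\infty)$, and $w_k\le(2k)^{C\beta}e^{-\zeta(u)k}$.
\item Let $g\ge0$ be nondecreasing on $[1,\infty)$ and let $c_0>0$. Suppose that for every $n\ge n_0$ some $j\in[c_0n,n/2]$ has $a_j\ge e^{-g(n)}$. Then, with $C$ depending also on $c_0$ and $n_0$,
\[
-\log a_k\le C\beta\log^2(2k)+\sum_{i\ge0:\,(1-c_0)^ik\ge1}g\bigl((1-c_0)^ik\bigr),\qquad k\ge1.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $r=r(k)$. Take rooted shapes $D_i$ of sizes $k_i$. Join the last site of each to the root of a translate of the next by a rod of $r$ sites in the first coordinate direction. Add a final rod to reach size $n$. The lexicographic order recovers the $D_i$ from the result. By locality, the value of $H$ on the result exceeds $\sum H(D_i)$ by at most
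\[
C\beta\Bigl(n-\sum k_i\Bigr)+C\beta\sum_{i<i'}k^2e^{-mr(i'-i)}\le C\beta\Bigl(n-\sum k_i\Bigr).
\]
This proves (a). With $\bar\zeta=0$ and all $k_i=k$, it gives
\[
\limsup_n\,(-n^{-1}\log w_n)\le(-\log w_k+C\beta r)/(k+r),
\]
and (b) follows.

For (c), start from $n_1=k$. As long as $n_i\ge\max(n_0,2r)$, choose $k_i\in[c_0n_i,n_i/2]$ as in the hypothesis and set $n_{i+1}=n_i-k_i-r$. There are at most $C\log2k$ steps, so $k-\sum k_i\le C\log^2(2k)$. Now apply (a).
\end{proof}

\subsection{Summing out the holes}

Let $R=\lceil C_1\log\beta\rceil$, where $C_1$ is a large constant. A \emph{solid} is a finite nonempty connected set whose complement is $R$-connected. For any set $V$, put $V^\circ=\{x:\dist(x,V^c)>R\}$. Call a finite set $A$ \emph{admissible} if $A^c$ is connected. For finite $V$ and a parameter $\bar\zeta$, define
\begin{equation}\label{eq:eff}
e^{-\cH(V)}=\sum_{A\subset V^\circ\text{ admissible}}\exp\{\bar\zeta|V\setminus A|-H(V\setminus A)\}.
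\end{equation}
Let $\mu_V$ be the law of $A$ with probabilities proportional to these terms. For one value of $\bar\zeta$, the effective energy $\cH$ has no volume term.

\begin{proposition}[Effective surface energy]\label{prop:eff}
Suppose Assumptions~\ref{as:A} and~\ref{as:B} hold and $u\ge u_0$. There is $\bar\zeta\in[\zeta_0-e^{-c\beta},\zeta_0]$ with the following properties, where $\beta_0=c\beta$.
\begin{enumerate}[label=(\alph*)]
\item For finite $V$, $\beta_0|\partial V|\le\cH(V)\le C\beta|\partial V|$ and $\mu_V(x\in A)\le e^{-c\beta}$. With sums over solids rooted at $o$,
\begin{equation}\label{eq:rep}
w_ke^{\bar\zeta k}=\sum_Ve^{-\cH(V)}\mu_V(|V\setminus A|=k),\qquad\sum_{V:\,|\partial V|\ge s}e^{-\cH(V)}\le e^{-\beta_0s/2}\quad(s\ge0).
\end{equation}
\item There is a function $\varphi$ on subsets of $\Z^d$ such that $\cH(V)=\sum_y\varphi(V-y)$, $\varphi(V)=0$ unless $o\in\partial V$, and
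\[
|\varphi(V)-\varphi(V')|\le C_ue^{-c\dist(o,V\sd V')}.
\]
If $V^c$ is finite, the same sum, again denoted by $\cH(V)$, is at least $\beta_0|\partial V|$.
\item There is $\theta\in[1-e^{-c\beta},1]$ such that the $\mu_V$-mean of $|V\setminus A|$ is $\theta|V|+O_u(|\partial V|)$. For $\eps>0$, finite $V$ and $G\subset V$,
\[
\mu_V\bigl(|G\setminus A|\ge\theta|G|+\eps|V|\bigr)\le\exp\{-c_{u,\eps}|V|+C_u|\partial G|\}.
\]
\end{enumerate}
\end{proposition}

\section{Cluster tails at high thresholds}\label{sec:high}

In this section Assumptions~\ref{as:A} and~\ref{as:B} hold, $u\ge u_0$, and $a_k=w_ke^{\bar\zeta k}$ with $\bar\zeta$ from Proposition~\ref{prop:eff}.

\subsection{Bounds uniform in size and threshold}

\begin{theorem}[Uniform two-term bounds]\label{thm:uniform}
Under Assumptions~\ref{as:A} and~\ref{as:B}, for all $u\ge u_0$ and $k\ge1$,
\[
\exp\{-\zeta(u)k-Cu^2k^\chi\}\le w_k(u)\le\exp\{-\zeta(u)k-cu^2k^\chi\}.
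\]
Moreover $\zeta(u)=\bar\zeta$, so $\zeta(u)$ has the expansion \eqref{eq:zeta}.
\end{theorem}

\begin{proof}
Only solids with $|V|\ge k$ contribute to $a_k$. Hence \eqref{eq:iso} and \eqref{eq:rep} give $a_k\le e^{-c\beta k^\chi}$.

For $n\ge2$, let $V$ be a largest cube with at most $n/2$ sites. Markov's inequality gives $\mu_V(|A|\le|V|/2)\ge1/2$. Thus some $j\in[|V|/2,|V|]$ has $a_j\ge e^{-\cH(V)}/(2n)\ge e^{-C\beta n^\chi}$. Proposition~\ref{prop:glue}(c) now yields $a_k\ge e^{-C\beta k^\chi}$ for all $k$. The two bounds show that $\bar\zeta=\zeta(u)$.
\end{proof}

\begin{remark}[The two regimes]
The theorem shows that $-(ku^2)^{-1}\log w_k(u)\to1/(2\kappa)$ when $k$ and $u$ tend to infinity in any manner. It also shows that the rates of \cite{CG} satisfy $ck^\chi\le I_k-k/(2\kappa)\le Ck^\chi$.
\end{remark}

\subsection{Surface tension}

For closed $G\subset\R^d$, let $[G]$ be the set of sites $x$ such that $x+[-\frac12,\frac12]^d$ meets $G$. If $G$ is connected, then $[G]$ is nearest-neighbor connected. A site of $[G]$ at distance one from $[G]^c$ has a cube that meets the topological boundary of $G$.

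A \emph{box} $T\subset\R^d$ with unit normal $\nu$, side $N$ and half-height $t$ is the image of $[-N/2,N/2]^{d-1}\times[-t,t]$ under an isometry that sends the last coordinate direction to $\nu$. Let $\Pi_T$ be the image of the half-space $\{x_d\le0\}$. The \emph{casing} of $T$ is $[G]$, where $G$ is the union of the bottom and lateral faces.

For $S\subset[T]$, let $\mathcal B(T,S)$ be the family of connected sets $B\subset[T]\setminus S$ that contain the casing and for which every $R$-component of $[T]\setminus B$ meets $S$. We call these sets \emph{blocks}. The set $S$ prevents double counting when blocks are pasted together. For $G\subset\Z^d$ put $\cH_G(V)=\sum_{y\in G}\varphi(V-y)$, and define
\[
\widetilde B=B\cup([\Pi_T]\setminus[T]),\qquad\cH^T(B)=\cH_{[T]^{+1}}(\widetilde B),\qquad Z(T)=\max_S\sum_{B\in\mathcal B(T,S)}e^{-\cH^T(B)}.
\]

\begin{definition}[Surface tension and Wulff body]
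Set
\[
\tau(\nu)=\lim_{\eps\downarrow0}\ \inf\bigl\{-N^{1-d}\log Z(T):T\text{ has normal }\nu,\ 1/\eps\le t\le\eps N\bigr\},
\]
which is a monotone limit, and $W=\{x\in\R^d:x\cdot\nu\le\tau(\nu)\text{ for every unit vector }\nu\}$.
\end{definition}

\subsection{Exact asymptotics and the shape of a large cluster}

For subsets of $\R^d$, $|\cdot|$ denotes volume.

\begin{theorem}[Droplet formula and Wulff shape]\label{thm:wulff}
Suppose Assumptions~\ref{as:A} and~\ref{as:B} hold, and fix $u\ge u_0$. Then $W$ is a compact convex set with nonempty interior, and
\[
\log w_k=-\zeta(u)k-\sigma(u)k^\chi+o(k^\chi),\qquad\sigma(u)=d\,|W|^{1/d}\theta^{-\chi}\in[cu^2,Cu^2].
\]
Let $W_*$ be the dilate of $W$ with volume $1/\theta$. Let $D$ be the cluster of $o$, conditioned to have root $o$ and size $k$. For every $\eps>0$ and all large $k$, with probability at least $1-e^{-c_{u,\eps}k^\chi}$ there is $z\in\R^d$ such that
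\begin{equation}\label{eq:shape}
\Bigl|\,\#(D\cap Q)-\theta\,|Q\cap(z+k^{1/d}W_*)|\,\Bigr|\le\eps k
\end{equation}
for all axis-parallel rectangles $Q\subset\R^d$.
\end{theorem}

The theorem follows from two matching estimates. In both, $n$ is a real scale parameter.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $P\subset\R^d$ be a convex polytope with nonempty interior, whose facets have outer normals $\nu_i$ and areas $s_i$. For every $\delta>0$,
\[
\liminf_{n\to\infty}n^{1-d}\log\sum_{j:\,|j-\theta|P|n^d|\le\delta n^d}a_j\ \ge\ -\sum_i\tau(\nu_i)s_i.
\]
Furthermore, $\tau$ is bounded and $W$ is compact with nonempty interior.
\end{proposition}

Let $h_W(\nu)=\max_{x\in W}x\cdot\nu$, so that $h_W\le\tau$. For a set $E$ of finite volume and finite perimeter, with outer normal $\nu_E$, put $\cP(E)=\int h_W(\nu_E)\,d|D\one_E|$. This quantity is unchanged when $W$ is translated. Wulff's theorem \cite{FM,Maggi} states that
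\begin{equation}\label{eq:wulff}
\cP(E)\ge d\,|W|^{1/d}|E|^\chi.
\end{equation}
If $|E|>0$, equality holds only when $E$ is a translated dilate of $W$, up to a null set.

For $V\subset\Z^d$ put $V^{(n)}=n^{-1}(V+[-\frac12,\frac12]^d)$. A sequence $V_n$ has \emph{profiles} $E_1,E_2,\dots$ if there are points $z^j_n$ with $|z_n^i-z_n^j|\to\infty$ for $i\ne j$ such that
\[
V_n^{(n)}-z_n^j\to E_j\ \text{ in }L^1_{\rm loc},\qquad\sum_j|E_j|=\lim n^{-d}|V_n|.
\]

\begin{proposition}[Upper bound]\label{prop:upper}
Fix $K<\infty$ and let $n\to\infty$ along a sequence. Let $\cV_n$ be nonempty families of solids rooted at $o$ with $|\partial V|\le Kn^{d-1}$. Along a subsequence there are $V_n\in\cV_n$, with profiles $E_j$ of finite perimeter, such that
\[
\limsup n^{1-d}\log\sum_{V\in\cV_n}e^{-\cH(V)}\le-\sum_j\cP(E_j).
\]
\end{proposition}

\section{Cluster tails at moderate thresholds}\label{sec:moderate}

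Let $p_c$ be the critical density of independent site percolation for the chosen adjacency, and let $\Phi$ be the standard normal distribution function. Write $\iota(D_1,D_2)$ for the number of \emph{contacts}, that is, adjacent pairs $(x,y)\in D_1\times D_2$.

\begin{theorem}[No surface term under weak correlation]\label{thm:moderate}
Let $d\ge2$, and let $I$ be a compact interval on which $1-\Phi(u)<p_c$. There are $M,\eps_0>0$, depending only on $I$, $d$ and the adjacency, with the following property. Let $X$ be a centered stationary Gaussian field with
\begin{equation}\label{eq:weak}
\Gamma(o)=1,\qquad\sum_{h\ne o}|\Gamma(h)|e^{M|h|}\le\eps_0.
\end{equation}
Then for each $u\in I$ we have $\zeta(u)>0$ and
\[
\log w_k=-\zeta(u)k+O(\log^2k).
\]
Moreover, condition the cluster of $o$ to have root $o$ and size $k$. With probability tending to one, every partition of it into two connected sets $D_1,D_2$ has $\iota(D_1,D_2)\le C_u\log^2k$.
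\end{theorem}

We take $\eps_0<1$, so that \eqref{eq:weak} implies Assumption~\ref{as:A}. The main tool is an inequality for the truncated exponential moments
\[
T_\lambda(k)=\E\bigl[e^{\lambda|C_u(o)|};\,|C_u(o)|\ge k\bigr].
\]

\begin{proposition}[Disjoint occurrence]\label{prop:BK}
The constants $M,\eps_0$ and a constant $\zeta_1>0$ can be chosen so that the following holds under \eqref{eq:weak} for $u\in I$. All clusters are finite almost surely, and $\zeta(u)\ge\zeta_1$. For $\lambda\ge\zeta_1/2$, sites $v_1,v_2$ and integers $k_1,k_2\ge1$,
\[
\E\sup_{D_1,D_2}\exp\{\lambda|D_1|+\lambda|D_2|+\eps_0\,\iota(D_1,D_2)\}\le T_\lambda(k_1)\,T_\lambda(k_2).
\]
The supremum is over disjoint connected subsets of $\{X>u\}$ with $v_i\in D_i$ and $|D_i|\ge k_i$. It is zero if there are none.
\end{proposition}

Positive correlation makes the two sets attract each other. The proof shows that the exponential weight gained by letting them overlap pays for this attraction. It compares two derivatives by a local modification, as in \cite{AG}. Hammond and Helmuth \cite{HH} use a related compensation for weakly self-attracting self-avoiding walks. Splitting a cluster to bound the subexponential factor from below is an idea familiar from tree-graph inequalities and from lattice trees \cite{AN,JvR}.

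\section{The collapse transition and the largest cluster}\label{sec:cons}

\begin{corollary}[Collapse transition]\label{cor:transition}
Let $I$ be as in Theorem~\ref{thm:moderate}, and let the Gaussian field $X$ satisfy \eqref{eq:weak} and Assumption~\ref{as:B}. Then $\zeta(u)>0$ for all $u\ge\min I$. The surface coefficient
\[
\limsup_{k\to\infty}k^{-\chi}\bigl(-\log w_k(u)-\zeta(u)k\bigr)
\]
vanishes for $u\in I$ and is at least $cu^2$ for $u\ge u_0$.
\end{corollary}

\begin{proof}
The probability $\P(|C_u(o)|\ge k)$ decreases in $u$ and decays exponentially at $u=\min I$. The other claims are contained in Theorems~\ref{thm:moderate} and~\ref{thm:wulff}.
\end{proof}

\begin{example}[Squared-exponential covariance]
Let $\Gamma(h)=e^{-b\|h\|_2^2}$. Poisson summation shows that $f>0$, so Theorems~\ref{thm:uniform} and~\ref{thm:wulff} apply for every $b>0$. For $b$ large, \eqref{eq:weak} also holds and the field has a collapse transition.
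\end{example}

\begin{example}[White noise]
White noise satisfies \eqref{eq:weak} for every $I$, so it has no surface term at any subcritical threshold. Assumption~\ref{as:B} therefore cannot simply be dropped from Theorem~\ref{thm:wulff}.
\end{example}

\begin{corollary}[Largest cluster]\label{cor:max}
Let $L_\Lambda$ be the largest size of a cluster rooted in a cube $\Lambda$, and put $\ell=\zeta(u)^{-1}\log|\Lambda|$. Let $|\Lambda|\to\infty$ with $u$ fixed. Under the assumptions of Theorem~\ref{thm:wulff},
\[
L_\Lambda=\ell-\Bigl(\frac{\sigma(u)}{\zeta(u)}+o_{\P}(1)\Bigr)\ell^{(d-1)/d}.
\]
Under those of Theorem~\ref{thm:moderate}, $L_\Lambda=\ell+O_{\P}(\log^2\ell)$.
\end{corollary}

\begin{proof}
The upper bounds follow from $\P(L_\Lambda\ge k)\le|\Lambda|\sum_{j\ge k}w_j$. For the lower bounds, let $k$ be the integer part of $\ell-(\sigma/\zeta+\eps)\ell^\chi$ in the first case, and of $\ell-C\log^2\ell$ in the second. Count the sites of $\Lambda\cap\lceil\ell^2\rceil\Z^d$ that are roots of clusters of size $k$. The mean of this count tends to infinity. Two shapes of size $k$ rooted at distinct such sites are at distance at least $\ell^2-2\ell$. By locality, $H(D\cup D')=H(D)+H(D')+o(1)$ uniformly for such shapes. Chebyshev's inequality shows that the count is positive with probability tending to one.
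\end{proof}

\section{Discussion}\label{sec:disc}

For the fields and high thresholds of Theorem~\ref{thm:wulff}, a pure exponential with the correct rate overstates the tail by a stretched exponential factor. By Corollary~\ref{cor:max}, the critical size of a familywise test of any fixed level is then smaller than $\ell$ by about $(\sigma/\zeta)\ell^{(d-1)/d}$. A large cluster produced by noise alone is close to a convex body. For fields with a collapse transition, a tail formula fitted at a moderate threshold has the wrong form at a high one.

Several questions remain. We do not give a numerical value for $u_0$ or a rate for the error $o(k^\chi)$. We do not locate the transition or show that it occurs only once. Its existence is proved only under \eqref{eq:weak}, so for the covariance $e^{-\|h\|_2^2}$ we establish the droplet regime but not the tree-like one. Slowly decaying covariances and smooth fields on $\R^d$ are outside the scope of the proofs.

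\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Proposition~\ref{prop:H}}

Put $a=\frac12\min f$ and write $X=Y+\sqrt a\,\eta$, where $\eta$ is standard white noise independent of $Y$. The spectral density of $Y$ lies between $a$ and $\max f$.

\emph{Step 1: a covariance bound.} Let $S$ be finite and $L\ge1$. Let $U_t$, $t\in S$, be smooth functions with
\begin{equation}\label{eq:U}
0\le U_t''\le1/a,\qquad|U_t'(0)|\le L,\qquad|U_t(0)|\le L^2.
\end{equation}
Let $\langle\cdot\rangle$ denote expectation under the law of $Y_S$ tilted by $\exp\{-\sum U_t(Y_t)\}$. We claim that under this law, uniformly in $S$,
\begin{equation}\label{eq:HS}
|\Cov(g(Y_x),h(Y_y))|\le Ce^{-m|x-y|}\langle g'(Y_x)^2\rangle^{1/2}\langle h'(Y_y)^2\rangle^{1/2},\qquad\langle Y_t^2\rangle\le CL^2.
\end{equation}
The Helffer--Sj\"ostrand formula \cite{HS} expresses the covariance as $\langle\nabla h\cdot\mathcal A^{-1}\nabla g\rangle$, where $\mathcal A=\mathcal L+\Sigma^{-1}+\operatorname{diag}(U_t'')$. Here $\Sigma$ is the untilted covariance matrix of $Y_S$, and $\mathcal L\ge0$ is a diffusion operator acting on each component separately. Thus $\mathcal A\ge1/\max f$.

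Following Combes and Thomas, conjugate by the diagonal matrix $w$ with entries $e^{m|t-x|}$. It commutes with $\mathcal L$ and with the diagonal term. We have $\Sigma\ge a$ and
\[
\|w\Sigma w^{-1}-\Sigma\|\le\sum_h|\Gamma(h)|(e^{m|h|}-1).
\]
For small $m$ it follows that $\|w\mathcal Aw^{-1}-\mathcal A\|\le1/(2\max f)$. Hence $\|w\mathcal A^{-1}w^{-1}\|\le C$, which gives the first bound.

In particular the variances are bounded. Replace $U$ by $sU$, $0\le s\le1$. The derivative of $\langle Y_x\rangle$ in $s$ is $-\sum_t\Cov(Y_x,U_t(Y_t))$, which is at most $C(L+\max_t|\langle Y_t\rangle|)$ in absolute value. Gronwall's inequality gives the second bound.

\emph{Step 2: locality.} Let $K(D)=-\log\E\exp\{-\sum_tU^D_t(Y_t)\}$. Suppose that $U^D_t$ satisfies \eqref{eq:U}, is determined by $(D-t)\cap\{o\}^{+1}$, and is zero when this set is empty. Adding a site $x$ to $D$ changes only the potentials in $\{x\}^{+1}$. Interpolate linearly between the old and new potentials, which preserves \eqref{eq:U}. By \eqref{eq:HS}, the derivative of $K$ along the interpolation is $O(L^2)$. If $|x-y|>2$, interpolate at $x$ and $y$ with separate parameters. The mixed derivative is a covariance, and it is $O(L^2e^{-m|x-y|})$. Thus $K$ is $CL^2$-local.

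Integrating out $\eta$ puts $H$ in this form. The potentials are $-\log\Phi(\pm(y-u)/\sqrt a)$, and they satisfy \eqref{eq:U} with $L=C\sqrt\beta$. This proves the first claim. The same interpolation shows that $H_0(D)=-\log\P(X>u\text{ on }D)$ satisfies
\[
0\le H(D)-H_0(D)\le C\beta|\partial D|.
\]
It suffices to prove \eqref{eq:peierls} for $H_0$.

\emph{Step 3: surface cost.} Let $\alpha=u/\kappa\ge1$, and put
\[
q(D)=\kappa|D|-\sum_{s,t\in D}\Gamma(s-t),\qquad b_t=-\alpha\sum_{s\notin D}\Gamma(t-s)\quad(t\in D).
\]
Parseval's identity and Assumption~\ref{as:B} give
\[
q(D)=(2\pi)^{-d}\int(f(0)-f)\,|\widehat{\one_D}|^2\ge c|\partial D|.
\]
By \eqref{eq:iso}, $q(D)\le C|\partial D|$, $\sum|b_t|\le Cu|\partial D|$ and $\sum b_t^2\le Cu^2|\partial D|$.

Tilting by $\exp\{\alpha\sum_DX_t\}$ moves the mean of $X_t$ to $u+b_t$ for $t\in D$. Therefore
\[
e^{-H_0(D)}=\exp\Bigl\{-\frac{u^2}{2\kappa}|D|-\frac{\alpha^2}2q(D)\Bigr\}\,\E\prod_{t\in D}e^{-\alpha(X_t+b_t)}\one\{X_t+b_t>0\}.
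\]
Let $\phi_a$ be the $N(0,a)$ density, and define $U$ by $e^{-U(y)}=\int_0^\infty\alpha e^{-\alpha v}\phi_a(y-v)\,dv$. This is a Gaussian convolution of a log-concave density, and $U$ satisfies \eqref{eq:U} with $L=C$ uniformly in $\alpha\ge1$. Integrating out $\eta$ gives
\[
H_0(D)=\Bigl(\frac{u^2}{2\kappa}+\log\alpha\Bigr)|D|+\frac{\alpha^2}2q(D)+K(D,b),\qquad K(D,b)=-\log\E e^{-\sum_DU(Y_t+b_t)}.
\]
By Pr\'ekopa's theorem $K(D,\cdot)$ is convex. Its partial derivatives at $b=0$ are $\langle U'(Y_t)\rangle=O(1)$. Convexity and Jensen's inequality give, respectively, the two bounds in
\[
-C\sum|b_t|\le K(D,b)-K(D,0)\le C\sum(|b_t|+b_t^2).
\]
By Step 2 and \eqref{eq:tele}, $K(D,0)=s(u)|D|+O(|\partial D|)$ for some $s(u)$, uniformly in $u$. Put $\zeta_0=u^2/(2\kappa)+\log\alpha+s(u)$. Then $H_0(D)-\zeta_0|D|$ lies between $(cu^2-Cu)|\partial D|$ and $Cu^2|\partial D|$. This proves \eqref{eq:peierls}.

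For fixed $D$ and $u\to\infty$, $e^{-K(D,0)}$ tends to $\E\prod_D\phi_a(Y_t)$, which is the density of $X_D$ at zero. Hence
\[
\limsup_{u\to\infty}\Bigl|s(u)-\frac{\log\det(2\pi\Gamma_D)}{2|D|}\Bigr|\le\frac{C|\partial D|}{|D|},
\]
where $\Gamma_D$ is the covariance matrix of $X_D$. Along growing cubes, Szeg\H{o}'s theorem gives $|D|^{-1}\log\det\Gamma_D\to(2\pi)^{-d}\int\log f$. This proves \eqref{eq:zeta}. \qed

\subsection*{Proof of Proposition~\ref{prop:eff}}

\emph{Step 1: connectivity and counting.} We use two facts.
\begin{enumerate}[label=(T\arabic*)]
\item If $\dist(A_1,A_2)>1$ and $A_1\cup A_2\ne\Z^d$, then $(A_1\cup A_2)^c$ is connected if and only if both $A_1^c$ and $A_2^c$ are connected.
\item If $\gamma$ and $\gamma^c$ are $R$-connected, then so is $\partial\gamma$.
\end{enumerate}
For (T1), a path leaving $A_2$ first enters $(A_1\cup A_2)^c$, and likewise for $A_1$. This proves the forward implication. Conversely, join two sites of $(A_1\cup A_2)^c$ by paths $\pi_i$ avoiding $A_i$. Modulo two, $\pi_1+\pi_2$ is a sum of cycles of diameter one, each meeting at most one $A_i$. Add to $\pi_1$ those cycles that meet $A_2$. The resulting edge set avoids both $A_1$ and $A_2$ and contains a path between the two sites.

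For (T2), consider the graph whose edges join sites at distance at most $R$. Triangles generate its cycle space, and the edges between $\gamma$ and $\gamma^c$ form a minimal cutset. By \cite[Lemma~1]{Timar}, for any partition of a minimal cutset into two nonempty parts, some generating cycle meets both parts. Assign to each cut edge a site of $\partial\gamma$ in its bounding rectangle. Edges of a common triangle receive sites within distance $R$, and (T2) follows.

Let $D$ be finite and connected, and let $V$ be the complement of the infinite $R$-component of $D^c$. By (T1), $V$ is a solid and $A=V\setminus D$ is an admissible subset of $V^\circ$. Again by (T1), the map $D\mapsto(V,A)$ is a bijection onto such pairs. It preserves roots. This gives the identity in \eqref{eq:rep} for any $\bar\zeta$.

A \emph{colored set} is a set whose sites are labeled occupied or vacant. Any set with nonempty boundary is determined by its colored boundary. There are at most $2^s(3R)^{2ds}$ colored $R$-connected sets of size $s$ containing a given site. Since $\log R=o(\beta)$, for each fixed $c>0$ and large $u$,
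\begin{equation}\label{eq:count}
\sum_{P\ni o\text{ colored, $R$-connected}}e^{-c\beta|P|}\le e^{-c\beta/2}.
\end{equation}
By (T2), the inequality in \eqref{eq:rep} will thus follow from $\cH(V)\ge\beta_0|\partial V|$.

\emph{Step 2: the gas of holes.} Let $J(D)=H(D)-\zeta_0|D|$. This function is $C\beta$-local, and $\Delta_oJ(\Z^d_{<o})=0$ by \eqref{eq:tele} and \eqref{eq:peierls}. For finite $A\subset D\subset\Z^d$ put
\[
J(A\mid D)=-\sum_{x\in A}\Delta_xJ(D\setminus A_{<x}),\qquad J^*(A)=J(A\mid\Z^d).
\]
For finite $D$, $J(A\mid D)=J(D\setminus A)-J(D)$. By continuity, $J(A\cup A'\mid D)=J(A\mid D)+J(A'\mid D\setminus A)$ for disjoint $A,A'$ and any $D$. We have
\begin{equation}\label{eq:Jstar}
J^*(A)\ge c\beta|\partial A|.
\end{equation}
To see this, remove from a cube $\Lambda$ a periodic array of $l$ translates of $A$. The value of $J$ on the result is $J(\Lambda)+l(J^*(A)+o(1))$, where $o(1)$ refers to large spacing. By \eqref{eq:peierls} it is at least $c\beta l|\partial A|$, while $J(\Lambda)\le C\beta|\partial\Lambda|$. Let first $\Lambda$ and then the spacing grow.

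If $A\subset\gamma$ and $\dist(\gamma,D^c)>R$, then \eqref{eq:local} and \eqref{eq:iso} give, for large $C_1$,
\begin{equation}\label{eq:int}
|J(A\mid D)-J^*(A)|\le C\beta e^{-mR/2}|\partial\gamma|\le|\partial\gamma|.
\end{equation}

Call $\lambda\in\R$ \emph{stable} if, for every finite $U$,
\begin{equation}\label{eq:stable}
\sum_{A\subset U\text{ admissible}}e^{\lambda|U\setminus A|-J^*(A)}\ge e^{-|\partial U|}.
\end{equation}
The set of stable values is closed, contains $0$, and contains every number above one of its elements.

An \emph{environment} is a triple $\omega=(V,U,\lambda)$, where $V\subset\Z^d$, $U\subset V^\circ$ is finite, and $\lambda=(\lambda_x)$ is a field of stable values. Give each admissible $A\subset U$ the weight $\exp\{-\sum_A\lambda_x-J(A\mid V)\}$. Let $\mathcal Z_\omega$ be the total weight and $\mu_\omega$ the corresponding law. The $R$-components of $A$ are its \emph{holes}. By (T1), $A$ is admissible exactly when all its holes are.

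If $\gamma$ is a hole of $A$, we may replace it by any admissible $A'\subset\gamma$. For fixed $\gamma$ this operation is injective in $(A,A')$ and preserves the other holes. By \eqref{eq:int} and \eqref{eq:stable}, the sum over $A'$ of the new weights is at least $e^{J^*(\gamma)-3|\partial\gamma|}$ times the old weight. By \eqref{eq:Jstar} and induction, for distinct $\gamma_i$,
\begin{equation}\label{eq:holes}
\mu_\omega(\gamma_1,\dots,\gamma_l\text{ are holes})\le\prod_ie^{-c\beta|\partial\gamma_i|}.
\end{equation}
A hole has $R$-connected boundary and diameter at most $R|\partial\gamma|$. Hence \eqref{eq:count} gives $\mu_\omega(x\in A)\le e^{-c\beta}$.

\emph{Step 3: mixing.} We claim that if $\omega$ and $\omega'$ agree on $\{v\}^{+r}$, then
\begin{equation}\label{eq:mix}
|\mu_\omega(v\in A)-\mu_{\omega'}(v\in A)|\le\beta^{-1}e^{-mr/8}.
\end{equation}
For $x\in U$ put
\[
J_{x,j}(A)=-\one\{x\in A\}\,\Delta_xJ\bigl((V\setminus A_{<x})\cup(\{x\}^{+j})^c\bigr),\qquad\Psi_{x,j}=J_{x,j}-J_{x,j-1}.
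\]
Then $J(A\mid V)=\sum_xJ_{x,R}+\sum_x\sum_{j>R}\Psi_{x,j}$. The term $J_{x,R}$ depends only on the hole containing $x$. The term $\Psi_{x,j}$ depends only on $A$ and $V$ inside $\{x\}^{+j}$. For $j>R$ it is bounded in absolute value by $b_j=e^{-mj/2}$.

Given $A$, declare each \emph{link} $(x,j)$, with $x\in U$ and $j>R$, present independently with probability $1-e^{\Psi_{x,j}-b_j}\le2b_j$. The joint law of holes and links is proportional to
\begin{equation}\label{eq:joint}
\prod_{x\in A}e^{-\lambda_x-J_{x,R}(A)}\prod_{(x,j)\text{ present}}\bigl(e^{b_j-\Psi_{x,j}(A)}-1\bigr).
\end{equation}
Call holes and links \emph{objects}, with supports $\gamma^{+R}$ and $\{x\}^{+j}$. By \eqref{eq:holes}, distinct objects $O_i$ are all present with probability at most $\prod q(O_i)$, where $q(\gamma)=e^{-c\beta|\partial\gamma|}$ and $q(x,j)=2b_j$. If $C_1$ and then $u_0$ are large, then for every site $y$,
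\begin{equation}\label{eq:small}
\sum_{O:\,y\in\operatorname{supp}O}q(O)\,|\operatorname{supp}O|\,e^{(m/8)\operatorname{diam}\operatorname{supp}O}\le\frac1{4\beta}.
\end{equation}

Take independent samples in $\omega$ and $\omega'$. Consider all objects of either sample that are joined to $v$ by a chain of overlapping supports. If their supports all lie in $\{v\}^{+r}$, exchange these objects between the samples. By \eqref{eq:joint}, this is a measure preserving involution on that event, and it exchanges the two indicators of $v\in A$. Otherwise there is a chain of distinct objects starting at $v$ whose diameters add up to more than $r$. By \eqref{eq:small}, this has probability at most $e^{-mr/8}\sum_{l\ge1}(2\beta)^{-l}$. This proves \eqref{eq:mix}.

Put $g(\omega,x)=-\log\mu_{(V,U_{\le x},\lambda)}(x\notin A)$, where $U_{\le x}=U_{<x}\cup\{x\}$. Then $\log\mathcal Z_\omega=\sum_{x\in U}g(\omega,x)$. By \eqref{eq:mix}, both $g(\omega,x)$ and $\mu_\omega(x\in A)$ extend by continuity to infinite $U$. Denote their values for $V=U=\Z^d$ and constant $\lambda$ by $p(\lambda)$ and $\rho(\lambda)$. Both lie in $[0,e^{-c\beta}]$. The function $\rho$ is continuous on the stable values, being a uniform limit of continuous functions. For constant stable $\lambda$, \eqref{eq:mix} and \eqref{eq:iso} give
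\begin{equation}\label{eq:press}
\bigl|\log\mathcal Z_\omega-p(\lambda)|U|\bigr|\le C\beta^{-1}|\partial U|\le|\partial U|.
\end{equation}

\emph{Step 4: the choice of $\bar\zeta$.} If $\lambda$ is stable, then \eqref{eq:stable} and \eqref{eq:press} on large cubes give $\lambda+p(\lambda)\ge0$. So there is a least stable value $\lambda_*$, and it lies in $[-e^{-c\beta},0]$. Put $t=\lambda_*+p(\lambda_*)\ge0$. By \eqref{eq:press}, the left side of \eqref{eq:stable} at $\lambda_*$ is at least $e^{t|U|-|\partial U|}$. Lowering $\lambda$ by $t$ multiplies it by at least $e^{-t|U|}$. Thus $\lambda_*-t$ is stable, and $t=0$.

Set $\bar\zeta=\zeta_0+\lambda_*$ and $\omega_V=(V,V^\circ,\lambda_*)$. Then $\mu_V=\mu_{\omega_V}$, and
\[
\cH(V)=J(V)-\lambda_*|V|-\log\mathcal Z_{\omega_V}=J(V)+p(\lambda_*)|V\setminus V^\circ|+O(\beta^{-1}|\partial V^\circ|).
\]
Both $|V\setminus V^\circ|$ and $|\partial V^\circ|$ are at most $CR^d|\partial V|$. With \eqref{eq:peierls}, this proves (a).

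\emph{Step 5: proof of (b).} We have $\cH(V)=\sum_xh(V-x)$, where
\[
h(V)=\one\{o\in V\}\bigl(\Delta_oJ(V_{<o})-\lambda_*\bigr)-\one\{o\in V^\circ\}\,g(\omega_V,o).
\]
By \eqref{eq:local} and \eqref{eq:mix}, $|h(V)-h(V')|\le C_ue^{-c\dist(o,V\sd V')}$. Also $h(\varnothing)=0$, and $h(\Z^d)=0$ by Step 4. Hence $|h(V-x)|\le C_ue^{-c\dist(x,\partial V)}$.

Assign each $x$ to its nearest site of $\partial V$, breaking ties lexicographically. Let $\varphi(V-y)$ be the sum of $h(V-x)$ over the sites $x$ assigned to $y$. Suppose $V$ and $V'$ agree on $\{y\}^{+r}$. Then the same sites $x$ with $|x-y|\le r/4$ are assigned to $y$, and their terms differ by $O_u(e^{-cr})$. The other terms add up to $O_u(e^{-cr})$. This gives the continuity estimate. The bound for finite $V^c$ follows from (a) by the periodic array argument used for \eqref{eq:Jstar}.

\emph{Step 6: proof of (c).} Put $\theta=1-\rho(\lambda_*)$. The formula for the mean follows from \eqref{eq:mix}. For $0<t\le1$, the logarithm of the $\mu_V$-mean of $e^{-t|A\cap G|}$ equals
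\[
-\int_0^t\sum_{x\in G}\mu_{(V,V^\circ,\lambda_*+s\one_G)}(x\in A)\,ds\le-|G|\int_0^t\rho(\lambda_*+s)\,ds+C_u|\partial G|,
\]
where the inequality is again \eqref{eq:mix}. Choose $t$ so that $\rho\ge1-\theta-\eps/2$ on $[\lambda_*,\lambda_*+t]$. Markov's inequality gives the claim with $c_{u,\eps}=t\eps/2$. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

In this proof and the next two, $u$ is fixed and constants may depend on it. The union $B$ of the casing and $[T\cap\Pi_T]$ is a block for $S=[T]\setminus B$. Hence $\tau\le C$.

Fix real numbers $\tau_i>\tau(\nu_i)$ and a small $\eps>0$. For each facet choose a box $T$ with normal $\nu_i$ and $1/\eps\le t\le\eps N$ such that $Z(T)\ge e^{-\tau_iN^{d-1}}$, together with a maximizing set $S$. On the corresponding facet of $nP$, draw a square grid of mesh $N+10d$ aligned with $T$. For each grid point at distance at least $\sqrt n$ from the other facets, place a lattice translate of $(T,S)$ centered within Euclidean distance $\sqrt d$ of that point. Denote all the translates by $(T_j,S_j)$. The sets $[T_j]^{+1}$ are disjoint for large $n$. For any choice of blocks $B_j\in\mathcal B(T_j,S_j)$, put
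\[
V=\Bigl([nP]\setminus\bigcup_j[T_j]\Bigr)\cup\bigcup_jB_j.
\]
A path in $[nP]$ can enter or leave $[T_j]$ only through the casing, and each $B_j$ is connected and contains the casing. So $V$ is connected. By (T1), so is $D=V\setminus A$ for every admissible $A\subset V^\circ$.

Let $S'$ be the union of the $S_j$ and the complement of $[nP]\cup\bigcup[T_j]$. This set does not depend on the blocks. It is contained in $V^c$ and meets every $R$-component of $V^c$. Therefore $V^c$ is the union of the $R$-components of $D^c$ that meet $S'$, and the map $((B_j),A)\mapsto D$ is injective.

Within distance $\sqrt n/2$ of $T_j$, the sets $V$ and $\widetilde B_j$ agree on the infinite prism over $T_j$. By Proposition~\ref{prop:eff}(b),
\[
\cH_{[T_j]^{+1}}(V)\le\cH^{T_j}(B_j)+CtN^{d-2}\le\cH^{T_j}(B_j)+C\eps N^{d-1}.
\]
The remaining sites of $\partial V$ belong to $\partial[nP]$ and lie between boxes or near the edges of the facets. Their number is at most $C_P\eps n^{d-1}$ for large $n$. Summing over the blocks gives
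\[
\sum_{(B_j)}e^{-\cH(V)}\ge\exp\Bigl\{-n^{d-1}\Bigl(\sum_i\tau_is_i+C'\eps\Bigr)\Bigr\},
\]
where $C'$ depends on $P$ and the $\tau_i$.

For fixed boxes, $|V|=|P|n^d+O(n^{d-1})$ and $|\partial V|=O(n^{d-1})$. The mean and the upper tail bound in Proposition~\ref{prop:eff}(c) show that $|V\setminus A|/|V|\to\theta$ in $\mu_V$-probability, uniformly in the blocks. Each rooted shape has at most $O(n^d)$ translates among the sets $D$. The inequality now follows from \eqref{eq:eff} on letting $\eps\downarrow0$ and $\tau_i\downarrow\tau(\nu_i)$.

Comparison with Theorem~\ref{thm:uniform} gives, for every $P$,
\begin{equation}\label{eq:poly}
\sum_i\tau(\nu_i)s_i\ge c|P|^\chi.
\end{equation}
Applying this to rotated unit cubes shows that $\tau$ is bounded below.

For $s\ge0$ let $W_s=\{x:x\cdot\nu\le\tau(\nu)+s\text{ for all }\nu\}$. This set is compact, and it has interior points for large $s$. If it has interior points, it is a decreasing limit of polytopes $P$, each defined by finitely many of its constraints. For such $P$,
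\begin{equation}\label{eq:support}
\sum_i\tau(\nu_i)s_i\le\sum_i(\tau(\nu_i)+s)s_i=d|P|.
\end{equation}
With \eqref{eq:poly}, this gives $|W_s|\ge(c/d)^d$. Let $s_0=\inf\{s\ge0:|W_s|>0\}$. Then $W_{s_0}=\bigcap_{s>s_0}W_s$ has positive volume, so it contains a ball. If $s_0$ were positive, $W_s$ would contain a ball for some $s\in(0,s_0)$. Hence $s_0=0$. \qed

\subsection*{Proof of Proposition~\ref{prop:upper}}

\emph{Step 1: one macroscopic configuration.} Tile $\Z^d$ by cubes of side $l=\lfloor\sqrt n\rfloor$. Let $V'$ be the union of the cubes in which $V$ has density above $1/2$. The Poincar\'e inequality gives $|V\sd V'|\le Cl|\partial V|$. It also shows that at most $C|\partial V|l^{1-d}$ faces of cubes separate $V'$ from its complement. Since $V$ lies within distance $Cn^d$ of $o$, there are only $e^{o(n^{d-1})}$ possibilities for $V'$. Keeping the one of largest total weight, we may assume that $|V\sd V_n|=o(n^d)$ uniformly in $V\in\cV_n$, for a fixed $V_n\in\cV_n$.

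Rank the unit cubes of $\R^d$ by the volumes $v_1\ge v_2\ge\cdots$ of $V_n^{(n)}$ inside them. The Sobolev inequality in each cube gives $\sum v_i^\chi\le C$. Thus $v_i\le Ci^{-1/\chi}$, which is summable. Pass to a subsequence along which any two ranked cubes have either an eventually constant offset or a diverging distance. Group the cubes accordingly. Compactness of sets of bounded perimeter then yields profiles $E_j$.

Since $\cP\ge0$, it suffices to prove the bound for any finite number of profiles. The construction below takes place in bounded windows around the points $z_n^j$. These windows are eventually disjoint, and the construction is made in all of them at once. To lighten the notation we write it for one profile $E$, with $z_n=0$. Constants $C$ may depend on $K$ and on the number of profiles, but not on the small parameter $\eps>0$.

\emph{Step 2: covering the boundary.} Let $\mathfrak m=|D\one_E|$. Let $x$ be a point of the reduced boundary of $E$, with normal $\nu$ and tangent half-space $\Pi$. By the definition of $\tau$, there is $\eps_x\in(0,\eps)$ such that
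\begin{equation}\label{eq:Zbound}
Z(T)\le e^{-(h_W(\nu)-\eps)N^{d-1}}\quad\text{if $T$ has normal $\nu$ and }1/\eps_x\le t\le\eps_xN.
\end{equation}
Let $Q$ be a closed cube of side $r$, centered at $x$, with a face normal to $\nu$. Let $T^-$ be the concentric aligned open box of side $(1-\eps)r$ and half-height $\delta=\eps_xe^{-1/\eps}r/4$. De Giorgi's blow-up theorem \cite{Maggi} shows that, for all small $r$,
\begin{gather*}
\mathfrak m(Q)\ge r^{d-1}/2,\qquad\mathfrak m(Q\setminus T^-)\le d\eps r^{d-1},\qquad|(E\sd\Pi)\cap Q|\le\eps\delta r^{d-1},\\
\Bigl|\int_Qh_W(\nu_E)\,d\mathfrak m-h_W(\nu)r^{d-1}\Bigr|\le\eps r^{d-1}.
\end{gather*}
By Vitali's covering theorem for Hausdorff measure \cite[Theorem~1.10]{Falconer}, finitely many disjoint such cubes $Q_i$ cover all but $\eps$ of the mass of $\mathfrak m$. We index their data by $i$. Note that $\sum r_i^{d-1}\le C$. Mollifying and truncating $\one_E$, choose a smooth compactly supported $\psi:\R^d\to[0,1]$ with
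\[
\|\psi-\one_E\|_1\le\eps\min_i\delta_i,\qquad\int_{\R^d\setminus\bigcup T_i^-}|\nabla\psi|\le C\eps.
\]
All these choices are independent of $n$ and $V$.

\emph{Step 3: choosing where to cut.} Fix $V\in\cV_n$ with $n$ large. Let $T_i$ be the box centered at $nx_i$ and aligned with $Q_i$, with random integer side $N_i$ and half-height $t_i$. Take $N_i$ uniform in $[(1-\eps/2)r_in,(1-\eps/4)r_in]$. Take $t_i$ in $[2\delta_in,2e^{1/\eps}\delta_in]$ with probabilities proportional to $1/t$. Each value $t$ then has probability at most $2\eps/t$, and \eqref{eq:Zbound} applies to $T_i$. Let $\Omega=\{y\in\Z^d:\psi(y/n)>s\}$, with $s$ uniform in $(0,1)$. All these variables are independent.

Let $\mathsf L_i$, $\mathsf F_i^+$ and $\mathsf F_i^-$ be the sets $[G]$ for the lateral faces, the top face and the bottom face of $T_i$. Put $\mathsf F_i=\mathsf F_i^+\cup\mathsf F_i^-$, and define
\begin{align*}
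e_1&=\sum_{y\in\partial V}\exp\Bigl\{-c\dist\Bigl(y,\partial\Omega\cup\bigcup_i(\mathsf L_i\cup\mathsf F_i)\Bigr)\Bigr\},&
e_2&=\Bigl|\partial\Omega\setminus\bigcup_inT_i^-\Bigr|+\sum_i|\mathsf L_i|,\\
e_3&=\sum_i\bigl|\mathsf F_i^{+(R+1)}\cap\bigl((V\sd\Omega)\cup(V\sd[\Pi_{T_i}])\bigr)\bigr|,&
e_4&=\sum_it_i\,|\partial V\cap\mathsf F_i^+|.
\end{align*}
We estimate their means.
\begin{itemize}
\item A given site is within distance $r$ of one of the cuts with probability $O((r+1)/n)$, with a constant depending on Step 2. So $e_1$ has mean $O(n^{d-2})$.
\item The gradient bound on $\psi$ and $t_i\le\eps N_i$ show that $e_2$ has mean at most $C\eps n^{d-1}$.
\item A site of $nQ_i$ lies in $\mathsf F_i^{+(R+1)}$ with probability at most $C/(\delta_in)$. The $L^1$ bounds of Steps 1 and 2 show that $e_3$ has mean at most $C\eps n^{d-1}$.
\item A site lies in at most one $nQ_i$, and in $\mathsf F_i^+$ for at most $C$ values of $t_i$. So $e_4$ has mean at most $C\eps|\partial V|$. This is the reason for the weights $1/t$.
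\end{itemize}
By Markov's inequality we can fix, for each $V$, a choice with
\begin{equation}\label{eq:errors}
e_1=O(n^{d-2}),\qquad e_2+e_3+e_4\le C\eps n^{d-1}.
\end{equation}

\emph{Step 4: making blocks.} For each site of $\partial V\cap\mathsf F_i^+$, choose by a fixed rule a point of the top face in its unit cube. Let $G$ be the segment parallel to $\nu_i$ from this point to the bottom face, and call $[G]$ a \emph{rod}. Let $B_i$ be the union of $V\cap[T_i]$, the casing and the rods. By \eqref{eq:errors}, the rods have at most $C\eps n^{d-1}$ sites in total, and
\begin{equation}\label{eq:added}
\sum_i|B_i\setminus V|\le C\eps n^{d-1}.
\end{equation}

The set $B_i$ is connected. Indeed, consider a component of the union of $V\cap[T_i]$ and the casing that does not contain the casing. The set $V$ is connected, and it fills about half of $nQ_i$, so it is not contained in $[T_i]$. The component therefore meets $\mathsf F_i^+$. Follow a nearest-neighbor path in $\mathsf F_i^+$ from there to the casing. Its last site in the component belongs to $\partial V$, and so lies on a rod.

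Let $\mathsf Y_i$ be the union of $\mathsf L_i$, $\mathsf F_i$ and the rods, and put $S_i=([T_i]\setminus B_i)\cap\mathsf Y_i^{+R}$. Every site of $[T_i]\setminus B_i$ is joined to infinity in $V^c$ by steps of length at most $R$. The site just before the first exit of such a path from $[T_i]\setminus B_i$ lies in $S_i$. Hence $B_i\in\mathcal B(T_i,S_i)$.

\emph{Step 5: energy.} Put $P=\partial V\setminus\bigcup[T_i]$. We claim that
\begin{equation}\label{eq:energy}
\cH(V)\ge\sum_i\cH^{T_i}(B_i)+\beta_0|P|-C\eps n^{d-1}.
\end{equation}
If $V'$ agrees with $V$ on a set $G$, then Proposition~\ref{prop:eff}(b) gives
\begin{equation}\label{eq:cut}
|\cH_{G^{+1}}(V')-\cH_G(V)|+|(\partial V\cap G)\setminus\partial V'|\le C\sum_{y\in\partial V}e^{-c\dist(y,\partial G)}+C|(V\sd V')\cap G^{+2}|.
\end{equation}
Partition $\Z^d$ into the sets $[T_i]$, $G_{\rm in}=\Omega\setminus\bigcup[T_i]$ and $G_{\rm out}=\Omega^c\setminus\bigcup[T_i]$. Apply \eqref{eq:cut} to these sets with, respectively,
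\[
V'=(V\cap[T_i])\cup([\Pi_{T_i}]\setminus[T_i]),\qquad V'=V\cup G_{\rm in}^c,\qquad V'=V\cap G_{\rm out}.
\]
In each case the first error term is at most $Ce_1$. A site counted in the second error term is either within distance $4$ of a site counted by $e_2$, or is itself counted by $e_3$. The total error is thus at most $C\eps n^{d-1}$.

In the first case, passing from $V'$ to $\widetilde B_i$ changes the energy by at most $C|B_i\setminus V|$, which is controlled by \eqref{eq:added}. In the other two cases, $V'$ or its complement is finite and $\partial V'\subset G^{+1}$. So $\cH_{G^{+1}}(V')=\cH(V')\ge\beta_0|\partial V'|$. Adding up gives \eqref{eq:energy}.

\emph{Step 6: entropy.} The \emph{record} of $V$ consists of the numbers $N_i,t_i$, the sets $\partial V\cap\mathsf F_i^+$, and the restriction of $V$ to $\bigcup\mathsf Y_i^{+(R+1)}$. The sets $\partial V\cap\mathsf F_i^+$ have $O(n^{d-2})$ sites, so they can be chosen in $e^{o(n^{d-1})}$ ways. At most $C\eps n^{d-1}$ sites lie near the lateral faces and rods. Among the at most $Cn^{d-1}$ sites near the $\mathsf F_i$, the set $V$ differs from the half-spaces at no more than $C\eps n^{d-1}$. There are therefore at most $\exp\{C\eps\log(1/\eps)n^{d-1}\}$ records.

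The record determines the $S_i$. Together with the blocks, it determines $V$ on each $[T_i]^{+1}$. These data and the colored set $P$ determine the colored boundary of $V$, and hence $V$.

By (T2), $\partial V$ is $R$-connected, and it contains $o$. So every $R$-component of $P$ contains $o$ or a site of $\partial V$ within distance $R$ of some $\mathsf L_i\cup\mathsf F_i$. These sites are determined by the record, and there are $O(n^{d-2})$ of them. By \eqref{eq:count}, the sum of $e^{-\beta_0|P|}$ over the possible colored sets $P$ is at most $2^{O(n^{d-2})}$.

Summing with the help of \eqref{eq:energy}, and using \eqref{eq:Zbound}, we obtain
\[
\limsup n^{1-d}\log\sum_{V\in\cV_n}e^{-\cH(V)}\le-\sum_ih_W(\nu_i)r_i^{d-1}+C\eps\log\frac1\eps\le-\cP(E)+C\eps\log\frac1\eps.
\]
Let $\eps\downarrow0$. \qed

\subsection*{Proof of Theorem~\ref{thm:wulff}}

\emph{Lower bound.} Fix a small $\eps>0$. By \eqref{eq:support} with $s=0$, there is a polytope $P\supset W$ with $|P|\le|W|+\eps$ and $\sum\tau(\nu_i)s_i=d|P|$. Define $n$ by $\theta|P|n^d=(1-2\eps)k$. Proposition~\ref{prop:lower} gives $j\in[(1-3\eps)k,(1-\eps)k]$ with
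\[
-\log a_j\le\bigl(d|P|^{1/d}\theta^{-\chi}+o(1)\bigr)k^\chi.
\]
Apply Proposition~\ref{prop:glue}(a) to the sizes $j$ and $k-j-2r(k)$. The second size is at most $3\eps k$, so by Theorem~\ref{thm:uniform} it costs at most $C(\eps k)^\chi$. Letting $\eps\downarrow0$ gives $\liminf k^{-\chi}\log a_k\ge-\sigma$.

\emph{Upper bound.} Now put $n=k^{1/d}$ and use \eqref{eq:rep}. For large $K$, the solids with $|\partial V|>Kn^{d-1}$ contribute at most $e^{-2\sigma k^\chi}$ to $a_k$. Let $\delta_k\to0$ slowly enough. By Proposition~\ref{prop:eff}(c) with $G=V$, the remaining solids with $k\le|V|<(1-\delta_k)k/\theta$ also contribute at most $e^{-2\sigma k^\chi}$.

Let $\cV_n$ be the family of rooted solids with $|\partial V|\le Kn^{d-1}$ and $|V|\ge(1-\delta_k)k/\theta$. The profiles of any sequence in $\cV_n$ have $\sum|E_j|\ge1/\theta$. By \eqref{eq:wulff},
\begin{equation}\label{eq:final}
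\sum_j\cP(E_j)\ge d|W|^{1/d}\sum_j|E_j|^\chi\ge d|W|^{1/d}\Bigl(\sum_j|E_j|\Bigr)^\chi\ge\sigma.
\end{equation}
Proposition~\ref{prop:upper}, applied along a sequence that realizes the upper limit, gives $\limsup k^{-\chi}\log a_k\le-\sigma$. The bounds on $\sigma$ follow from Theorem~\ref{thm:uniform}.

\emph{Shape.} Equality throughout \eqref{eq:final} forces a single nonnull profile, which is a translate of $W_*$. Since the volumes converge, the convergence to that profile then holds in $L^1(\R^d)$. Apply Proposition~\ref{prop:upper} to the subfamily of $\cV_n$ on which $\inf_z|V^{(n)}\sd(z+W_*)|\ge\eps$. Equality is impossible there, so the total weight of this subfamily is at most $e^{-(\sigma+c_\eps)k^\chi}$. By the lower bound, outside an event of conditional probability $e^{-c_\eps k^\chi}$ the solid $V$ of $D$ belongs to $\cV_n$ and satisfies $|V^{(n)}\sd(z+W_*)|<\eps$ for some $z$. In particular $\theta|V|=k+O(\eps k)$.

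A coordinate hyperplane contains at most $|\partial V|$ sites of $V$. Thus, for a rectangle $Q$, both $V\cap Q$ and $V\setminus Q$ have boundary of size $O(k^\chi)$. There are only polynomially many such sets. By Proposition~\ref{prop:eff}(c) and \eqref{eq:rep}, outside an event of total weight $e^{-c_\eps k}$ we have, for all $Q$,
\[
\#(D\cap Q)\le\theta\,\#(V\cap Q)+\eps k,\qquad\#(D\setminus Q)\le\theta\,\#(V\setminus Q)+\eps k.
\]
The left sides add up to $k$. Hence $\#(D\cap Q)=\theta\,\#(V\cap Q)+O(\eps k)$, and \eqref{eq:shape} follows after adjusting $\eps$. \qed

\subsection*{Proof of Proposition~\ref{prop:BK}}

Here constants depend only on $I$, $d$ and the adjacency. Put $K(h)=\Gamma(h)-(1-\eps_0)\one\{h=o\}$. By \eqref{eq:weak}, $K$ is diagonally dominant, so it is the covariance of a Gaussian field $Y$. Thus $X=Y+\sqrt{1-\eps_0}\,\eta$ with independent white noise $\eta$.

Fix a cube $\Lambda$ containing $v_1$ and $v_2$. For $s\in[0,1]$, let $(X^1,X^2)$ be a centered Gaussian vector on two copies of $\Lambda$. Each layer has covariance $\Gamma$, and $\Cov(X_x^1,X_y^2)=sK(x-y)$. A coordinate is \emph{open} if it exceeds $u$. Let $C^i$ be the open cluster of $v_i$ in layer $i$.

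\emph{Step 1: conditional probabilities.} Index the coordinates of both layers by $i,j$. Their covariance matrix has unit diagonal, and its absolute off-diagonal row sums are at most $3\eps_0$. Invert it by a Neumann series. Given all other coordinates, $X_i$ is then normal with variance $1+O(\eps_0)$ and mean $\bar x_i=\sum_jc_{ij}X_j$, where $\sum_j|c_{ij}|\le C\eps_0$. Also, the conditional density of any two coordinates given the rest is at most $1$.

Let $\mathcal E$ be an event that prescribes whether certain coordinates are open. A normal variable with mean $\bar x_i$ and variance near one has absolute mean at most $C(1+|\bar x_i|)$, even when conditioned on either side of $u$. So the finite number $M_*=\max_i\E[|X_i|\mid\mathcal E]$ satisfies $M_*\le C(1+C\eps_0M_*)$. For small $\eps_0$ this gives $M_*\le2C$. If $\mathcal E$ does not involve $i$, it follows that
\[
|\P(X_i>u\mid\mathcal E)-(1-\Phi(u))|\le C\eps_0.
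\]
For small $\eps_0$, these conditional probabilities lie in a fixed interval $[p_0,p_1]\subset(0,p_c)$. The excursion set is therefore dominated by independent percolation with density $p_1$. That model has an exponential cluster size tail \cite{AB,AV}, which proves finiteness and gives $\zeta_1$. We choose $M=d\log(1/p_0)$.

\emph{Step 2: interpolation.} Put
\[
F_s=\one\{|C^1|\ge k_1,\,|C^2|\ge k_2\}\exp\bigl\{\lambda|C^1|+\lambda|C^2|-s\lambda|C^1\cap C^2|+s\eps_0\,\iota(C^1,C^2)\bigr\}.
\]
This is an increasing function of the set of open coordinates. Let $g(s)$ be its mean under the law with parameter $s$. Then $g(0)\le T_\lambda(k_1)T_\lambda(k_2)$. We show that $g'\le0$.

Write $G(x,y)=\E[F_s;\,x\in C^1,\,y\in C^2]$. In layer 1, open the sites other than $x$ of a shortest nearest-neighbor path from $x$ to $y$. This does not decrease $F_s$, and it puts $y$ in $C^1$ whenever $x\in C^1$. By Step 1,
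\begin{equation}\label{eq:open}
G(x,y)\le p_0^{-\|x-y\|_1}G(y,y)\le e^{M|x-y|}G(y,y).
\end{equation}

The derivative of a Gaussian density in an off-diagonal covariance equals its mixed second derivative in the two coordinates \cite{Plackett}. The pair $(X_x^1,X_y^2)$ therefore contributes to $g'$ the factor $K(x-y)$ times a sum over the open--closed patterns $\pi$ of the other coordinates. The term for $\pi$ is the mixed difference of $F_s$ in the two coordinates, multiplied by the integral over $\pi$ of the density at $X_x^1=X_y^2=u$. This integral is at most $\P(\pi)$ by Step 1. By monotonicity, the mixed difference is bounded in absolute value by the value of $F_s$ with both coordinates open. It vanishes unless $x\in C^1$ and $y\in C^2$ in that configuration. The contribution of the pair is thus at most $|K(x-y)|p_0^{-2}G(x,y)$.

Adding the derivative of $F_s$ itself, and using \eqref{eq:open} and \eqref{eq:weak}, we get
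\begin{align*}
g'(s)&\le-\lambda\sum_yG(y,y)+\eps_0\sum_{x,y\text{ adjacent}}G(x,y)+p_0^{-2}\sum_{x,y}|K(x-y)|G(x,y)\\
&\le\bigl(-\lambda+3^de^M\eps_0+2p_0^{-2}\eps_0\bigr)\sum_yG(y,y).
\end{align*}
For small $\eps_0$ this is nonpositive whenever $\lambda\ge\zeta_1/2$.

\emph{Step 3: separating the noise.} Let $F$ be the supremum in the proposition, restricted to subsets of $\Lambda$, with $D_i$ required to be open in layer $i$. Since $|D_1|+|D_2|\le|C^1\cup C^2|$, we have $F\le F_1$. At $s=1$ we can write $X^i=Y+\sqrt{1-\eps_0}\,\eta^i$ with independent noises $\eta^i$. The expectation to be bounded corresponds to $\eta^1=\eta^2$.

Condition on $Y$, and make the two noises independent one site at a time, as in \cite{BK}. Fix the states at all other sites. Let $F_{ab}$ be the value of $F$ when the current site has states $a,b\in\{0,1\}$ in the two layers. Disjointness gives $F_{11}=\max(F_{10},F_{01})$, and monotonicity gives $F_{00}\le\min(F_{10},F_{01})$. If the site is open with probability $p$, the change in expectation is
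\[
p(1-p)(F_{10}+F_{01}-F_{11}-F_{00})\ge0.
\]
The required expectation, restricted to $\Lambda$, is therefore at most $g(1)\le g(0)$. Let $\Lambda\uparrow\Z^d$. \qed

\subsection*{Proof of Theorem~\ref{thm:moderate}}

Fix $u\in I$, and let constants depend on it. Put $\zeta=\zeta(u)$ and $a_n=w_ne^{\zeta n}$. By Proposition~\ref{prop:glue}(b), $a_n\le(2n)^C$. For $\lambda=\zeta-\delta$ with $0<\delta\le\zeta_1/2$, we have
\[
T_\lambda(j)=\sum_{n\ge j}na_ne^{-\delta n}<\infty.
\]

Suppose $|C_u(o)|\ge j\ge2$. Choose a tree on $j$ sites of the cluster that contains $o$. Its degrees are below $3^d$, so removing a suitable edge at its centroid leaves two parts of sizes $j_1,j_2\ge c_0j$, where $c_0=3^{-d}/2$. Extend the tree to a spanning tree of the cluster and remove the same edge. This partitions the cluster into connected sets $D_1\ni o$ and $D_2$, with $|D_i|\ge j_i$, and $D_2$ has a site within distance $j$ of $o$. Proposition~\ref{prop:BK} gives
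\[
T_\lambda(j)\le3^dj^{d+1}\max T_\lambda(j_1)T_\lambda(j_2),
\]
where the maximum is over $j_1+j_2=j$ with $j_1,j_2\ge c_0j$. For a large constant $C_2$, the sequence $b(j)=C_2j^{d+1}T_\lambda(j)$ therefore satisfies $b(j)\le\max b(j_1)b(j_2)$.

Take $k$ large and $\delta=(\log k)/k$. Suppose that $b(j)\le e^{-2\delta j}$ for all $j\in[c_0k,k)$. By induction the same bound holds for all $j\ge k$. Then $a_j\le e^{-\delta j}$ for large $j$, contrary to the definition of $\zeta$. Hence some $j\in[c_0k,k)$ has $T_\lambda(j)\ge k^{-d-3}/C_2$.

For a large constant $L$, the terms with $n>Lk$ contribute $O(k^{C+2-L})$ to $T_\lambda(j)$, which is less than half of this. So some $n\in[c_0k,Lk]$ has $a_n\ge k^{-C}$. Proposition~\ref{prop:glue}(c), with $g(n)=C\log2n$ and a smaller $c_0$, gives $a_k\ge e^{-C\log^2k}$ for all large $k$. This proves the expansion.

Finally take $\delta=1/k$, so that $T_\lambda(1)\le k^C$. Consider the event that $C_u(o)$ has size $k$ and admits a partition into two connected sets with at least $l$ contacts. By Proposition~\ref{prop:BK}, its probability is at most
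\[
(2k+1)^de^{-\lambda k-\eps_0l}\,T_\lambda(1)^2\le k^Ce^{-\zeta k-\eps_0l}.
\]
Divide by $w_k\ge e^{-\zeta k-C\log^2k}$ and take $l=C_u\log^2k$ with $C_u$ large. \qed

\end{document}
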